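# Designing Information Resets in Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a retailer's orders can replace explicit information sharing in a two-tier supply chain. Earlier work optimizes over time-invariant linear ordering rules and finds that the cost without sharing can exceed the full-information cost by an arbitrarily large factor. We show that time invariance causes this loss. For any purely nondeterministic stationary Gaussian demand and any fixed lead times, periodic linear rules approach the full-information cost as the supplier's memory $n$ grows and the noise level $\delta$ in its order records vanishes.

We then determine what limited memory and noise cost, with lower bounds over all time-varying linear rules. For i.i.d. demand, unit lead times, no noise and retailer cost weight $\kappa\le 1/2$, the optimal cost is exactly $\kappa(n\sqrt2+\sqrt3)/(n+1)$ for every $n\ge1$. In the same model with noise and any $\kappa<\sqrt5$, we find the leading term of the excess cost jointly in $n$ and $\delta$. For nondegenerate ARMA demand and any lead times, we find its order whenever sharing has value for time-invariant rules. These rates are only logarithmic in $\delta$. In the i.i.d. model, under the same variance-based criterion, nonlinear rules achieve a power of $\delta$, and we determine the best exponent.

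*Key words:* value of information sharing; periodic policies; invertibility; finite-memory forecasting

## 1. Introduction

A supplier that does not see market demand must plan from the orders it receives. Lee et al. (2000) quantified the resulting loss. Raghunathan (2001) and Gaur et al. (2005) showed that it depends on whether demand can be recovered from the order history.

More recent work lets the retailer design its orders with the supplier's inference in mind. Caldentey et al. (2025) solve this problem for i.i.d. demand and find that the value of sharing can still be unbounded. Talwai et al. (2026) interpret the solution as an information delay and introduce a supplier with finite memory. Caldentey et al. (2026) and Wen et al. (2026) treat correlated demand. In all four papers, well-designed orders are in general only a partial substitute for shared data.

These papers require the retailer to use the same rule in every period. We remove that requirement. A retailer that defers replenishment carries a balance of unordered demand, and the supplier's difficulty is that it does not know this balance. An *information reset* is a short, scheduled departure from the usual rule that clears the balance or reveals it. The supplier can then track the balance from orders alone until its memory runs out or its errors grow too large.

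Our first result is that resets remove the value of sharing. For purely nondeterministic stationary Gaussian demand and arbitrary fixed lead times, periodic linear policies approach the full-information cost as memory grows and noise vanishes.

Second, we solve the finite-memory problem exactly over all linear policies when demand is i.i.d., lead times are one, records are exact and the supplier's cost weight is at least twice the retailer's. In this range, a two-period cycle with a supplier who remembers *one* order outperforms every time-invariant policy with a supplier who remembers all of them.

Third, we determine how often resets are needed and what they must cost. We obtain matching upper and lower bounds for nondegenerate ARMA demand when sharing has value, and the sharp constant in the i.i.d. model. The bounds show that linear signaling is very sensitive to noise. We also determine, in the i.i.d. model, how much of this sensitivity nonlinear policies remove.

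The lower bounds need a different method from earlier work, because time-varying policies have no transfer function to factor. We construct a direction in the space of demand shocks that a window of orders does not detect. We then measure what the retailer must pay to make that direction irrelevant to the next order.

Some ingredients of our constructions are known in other fields. Periodic compensation and block transmission overcome nonminimum-phase zeros in control and communications (Khargonekar et al. 1985, Scaglione et al. 1999). Quantized signaling can outperform linear signaling in decentralized control (Witsenhausen 1968, Mitter and Sahai 1999).

## 2. A Two-Tier Supply Chain Model

We use the model of Talwai et al. (2026), with general demand and lead times. Customer demand is backlogged. The supplier follows a base-stock policy and expedites any shortfall. Orders and stock adjustments may take any real value. Both firms know the demand model, the policy and the date. Means only set safety stocks, so we center all random variables.

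Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be independent standard normals. Let $\mathcal F_t$ and $\mathcal H_t$ be the $\sigma$-algebra and the closed linear span generated by $\{\epsilon_s:s\le t\}$. Norms and inner products are those of $L^2$. Demand is
$$D_t=\sum_{j\ge0}\varphi_j\epsilon_{t-j},\qquad \Phi_j:=\varphi_0+\dots+\varphi_j,$$
where $\varphi(z)=\sum_j\varphi_jz^j$ is an outer function in the Hardy space $\mathbb H^2$. Thus $\{D_s:s\le t\}$ spans $\mathcal H_t$. Every purely nondeterministic stationary Gaussian process has this form.

The retailer's lead time is $\ell\ge1$. If $P_t$ is its inventory position after ordering, then its order and net inventory are
$$O_t=D_t+P_t-P_{t-1},\qquad I_{t+\ell}=P_t-D_{t+1}-\dots-D_{t+\ell}.$$
We describe a policy by its *deferred balance*
$$X_t=\mathbb E[D_{t+1}+\dots+D_{t+\ell}\mid\mathcal F_t]-P_t,$$
which may be any centered, square-integrable, $\mathcal F_t$-measurable variable. Then
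$$O_t=M_t+X_{t-1}-X_t,\qquad \operatorname{Var}(I_{t+\ell})=R^2+\|X_t\|^2,\tag{1}$$
where $M_t=\Phi_\ell\epsilon_t+\sum_{j\ge1}\varphi_{\ell+j}\epsilon_{t-j}$ is the myopic order and $R^2=\sum_{j<\ell}\Phi_j^2>0$.

A policy is *linear* if $X_t\in\mathcal H_t$ for all $t$. A linear policy is *periodic* if its coefficients are invariant under a shift by some number $T$ of periods, and *stationary* if $T=1$. Stationary policies are the admissible filters of the earlier papers.

The supplier's lead time is $L\ge1$, so at time $t-L$ it forecasts $W_t=O_{t-L+1}+\dots+O_t$. It uses its last $n$ order records, $1\le n\le\infty$:
$$\mathcal G_t=\sigma\big(Y_s:\ t-L-n<s\le t-L\big),\qquad Y_s=O_s+\delta\xi_s .$$
Here $\delta\ge0$, and the recording errors $\xi_s$ are standard normals, independent of each other and of demand. The root mean squared forecast error is $\sigma_t=\|W_t-\mathbb E[W_t\mid\mathcal G_t]\|$. With relative retailer weight $\kappa>0$, the system cost is
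$$\mathcal C_{n,\delta}(X)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\Big(\kappa\sqrt{R^2+\|X_t\|^2}+\sigma_t\Big).\tag{2}$$
For linear policies all variables are Gaussian, and (2) is the normalized expected holding, backlog and expediting cost under optimal safety stocks. For nonlinear policies we keep (2) as a variance-based criterion.

We write $\mathcal C^{\rm lin}_{n,\delta}$ and $\mathcal C^{\rm all}_{n,\delta}$ for the infimum of (2) over linear policies and over all policies. We write $\mathcal C^*$ for the infimum over stationary policies when $n=\infty$ and $\delta=0$. The *i.i.d. model* is the case $\varphi=1$, $\ell=L=1$.

## 3. Prior Results and Overview of Contributions

We begin with the full-information benchmark. Let
$$\Pi_tZ=Z-\mathbb E[Z\mid\mathcal F_{t-L}],\qquad A_t=\sum_{j<L}\Phi_{\ell+j}\epsilon_{t-j},\qquad G=\|A_t\|.$$
By (1), the forecast error splits into a *fresh* part and a *hidden* part:
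$$\sigma_t^2=f_t^2+h_t^2,\qquad f_t=\|A_t-\Pi_tX_t\|,\qquad h_t=\big\|\mathbb E[W_t\mid\mathcal F_{t-L}]-\mathbb E[W_t\mid\mathcal G_t]\big\|.$$
Sharing demand sets $h_t=0$. Let $b=1$ if $\kappa^2G^2\le R^2+G^2$, and $b=R/(G\sqrt{\kappa^2-1})$ otherwise. Put
$$a=1-b,\qquad X_t^{\rm FI}=bA_t,\qquad \mathcal C^{\rm FI}=\kappa\sqrt{R^2+b^2G^2}+aG .$$
For any policy, define its deviation $\Delta_t=X_t-X^{\rm FI}_t$ and its excess costs with and without sharing:
$$e_t=\kappa\sqrt{R^2+\|X_t\|^2}+f_t-\mathcal C^{\rm FI},\qquad g_t=e_t+\sigma_t-f_t .$$

**Lemma 1.** *There is $c>0$ such that every policy satisfies*
$$c\min\{\|\Delta_t\|^2,\|\Delta_t\|\}\le e_t\le(1+\kappa)\|\Delta_t\|.$$
*In particular, $X^{\rm FI}$ is optimal under full information, and every policy costs at least $\mathcal C^{\rm FI}$.*

Postponement rules of this type go back to Chen and Lee (2009). In the i.i.d. model the full-information order is $O_t=a\epsilon_t+b\epsilon_{t-1}$. For $\kappa\le\sqrt2$ we have $a=0$ and $\mathcal C^{\rm FI}=\sqrt2\,\kappa$. The rule is noninvertible exactly when $a<b$, that is, when $\kappa<\sqrt5$. In that range the solution of Caldentey et al. (2025), restated as Theorem 1 of Talwai et al. (2026), has the value
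$$\mathcal C^*=\kappa\,\frac{3+\gamma}{\sqrt{5+2\gamma}},\qquad\text{where }\gamma>0\text{ solves }\kappa^2=(5+2\gamma)e^{-2\gamma}.\tag{3}$$
Hence $\mathcal C^*/\mathcal C^{\rm FI}\to\infty$ as $\kappa\to0$.

Three later results, all for stationary policies, are closest to ours. Talwai et al. (2026) give ARMA policies whose finite-memory cost exceeds $\mathcal C^*$ by $O((\log n/n)^{1/3})$. Caldentey et al. (2026) approximate $\mathcal C^*$ within a constant factor for a broad class of demands, and show that vanishing forecast error forces unbounded inventory variance. Wen et al. (2026) characterize $\mathcal C^*$ for MA(1) and AR(1) demand and determine when it exceeds $\mathcal C^{\rm FI}$.

Our contributions concern the smaller benchmark $\mathcal C^{\rm FI}$:

1. Periodic linear policies approach it in the general model of Section 2 (Theorem 1).
2. We compute $\mathcal C^{\rm lin}_{n,0}$ for every $n$ in the i.i.d. model with $\kappa\le1/2$ (Theorem 2).
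3. We find the order of $\mathcal C^{\rm lin}_{n,\delta}-\mathcal C^{\rm FI}$ for nondegenerate ARMA demand when sharing has value (Theorem 3), and its leading constant in the i.i.d. model with $\kappa<\sqrt5$ (Theorem 4).
4. In that last setting, we find the exponent of $\mathcal C^{\rm all}_{n,\delta}-\mathcal C^{\rm FI}$ as $\delta\to0$ (Theorem 5).

## 4. Information Resets

Two examples show how a reset works.

**Example 1.** Consider the i.i.d. model with $\delta=0$.

(a) *Settlement.* Suppose $a>0$. The retailer keeps $X_t=b\epsilon_t$, except that every $T$ periods it orders its whole balance, so that $X_t=0$. Between settlements the supplier computes $X_t=(b/a)(O_t-X_{t-1})$. When $b>a$ this recursion is unstable and cannot be run from the infinite past. Here it restarts from a known value every $T$ periods. For $n\ge T$, the excess cost is $(\kappa+1-\mathcal C^{\rm FI})/T$.

(b) *Hold.* Fix a small $\eta>0$. The retailer keeps $X_t=(1-\eta)\epsilon_t$, except that every $n+1$ periods it releases only a fraction $\eta$ of everything outstanding:
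$$O_t=\eta(X_{t-1}+\epsilon_t),\qquad X_t=(1-\eta)(X_{t-1}+\epsilon_t).$$
This order is close to its mean, so its forecast error is at most $\sqrt2\,\eta$. It also reveals $X_t=(1-\eta)O_t/\eta$. The next $n$ orders are $O_s=\eta\epsilon_s+X_{s-1}$, and memory $n$ suffices to forecast each with error $\eta$. The inventory variance is at most 3 after a hold and at most 2 otherwise. The cost is therefore at most
$$\kappa\,\frac{n\sqrt2+\sqrt3}{n+1}+\sqrt2\,\eta.\quad\diamond\tag{4}$$

Part (b) makes the forecast error arbitrarily small with bounded inventory variance, which no stationary policy can do. Part (a) extends to the general model.

**Theorem 1.** *For every outer $\varphi\in\mathbb H^2$, all lead times $\ell,L\ge1$, every $\kappa>0$ and every $\varepsilon>0$, there is a periodic linear policy $X$ with these properties:*

*(i) each order is a linear combination of the demands so far in its own cycle, and each demand is a linear combination of the orders so far in its own cycle;*

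*(ii) $\mathcal C_{n,\delta}(X)\le\mathcal C^{\rm FI}+\varepsilon$ for all sufficiently large $n$ and sufficiently small $\delta$.*

*Consequently $\mathcal C^{\rm lin}_{n,\delta}\to\mathcal C^{\rm FI}$ as $n\to\infty$ and $\delta\to0$.*

Both firms must use the calendar. If the supplier uses a fixed time-invariant linear forecast, the cost of a $T$-periodic linear policy is convex in its coefficients and invariant under time shifts. The average of its $T$ shifts is then a stationary policy that costs no more. So $\mathcal C^*$ remains the benchmark for such a supplier.

## 5. The Price of Memory and Noise

Resets must recur for two reasons. The last reset eventually leaves the supplier's window, and the tracking recursion amplifies recording errors. We now show that no linear policy avoids these costs.

### 5.1. Finite Memory

**Theorem 2.** *In the i.i.d. model with $\kappa\le1/2$, for every integer $n\ge1$,*
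$$\mathcal C^{\rm lin}_{n,0}=\kappa\,\frac{n\sqrt2+\sqrt3}{n+1}.$$
*The hold policies of Example 1(b) approach this value as $\eta\downarrow0$.*

Table 1 compares this value with (3). With one remembered order, the loss from not sharing is about 11% throughout this range, whereas the loss of the best stationary policy is unbounded.

| $\kappa$ | Stationary, $n=\infty$ | Linear, $n=1$ | Linear, $n=3$ | Linear, $n=9$ |
|---|---|---|---|---|
| 0.5 | 1.154 | 1.112 | 1.056 | 1.022 |
| 0.1 | 1.331 | 1.112 | 1.056 | 1.022 |
| 0.01 | 1.545 | 1.112 | 1.056 | 1.022 |
| 0.001 | 1.730 | 1.112 | 1.056 | 1.022 |

*Table 1. Optimal cost without sharing, divided by $\mathcal C^{\rm FI}$, in the i.i.d. model with $\delta=0$.*

### 5.2. ARMA Demand

Write $\Lambda=\log(1/\delta)$. In the next two theorems, $\tau$ measures how long the supplier can track the balance before noise overwhelms it. We set $\tau=\infty$ when $\delta=0$ and exclude the case $(n,\delta)=(\infty,0)$.

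**Theorem 3.** *Let $\varphi$ be rational with no zeros or poles in the closed unit disk, let $\ell,L\ge1$, and suppose $\Phi_\ell\ne0$. Assume that $\mathcal C_{\infty,0}(X^{\rm FI})>\mathcal C^{\rm FI}$. Put $\tau=\Lambda$ if $a>0$ and $\tau=\Lambda/\log\Lambda$ if $a=0$. Then there are constants $c,C>0$ such that, for all sufficiently large $n$ and sufficiently small $\delta$,*
$$\frac{c}{\min\{n,\tau\}}\le\mathcal C^{\rm lin}_{n,\delta}-\mathcal C^{\rm FI}\le\frac{C}{\min\{n,\tau\}} .$$

The condition $\Phi_\ell\neq0$ says that the myopic order responds to the current shock. The assumption on $X^{\rm FI}$ holds whenever $\mathcal C^*>\mathcal C^{\rm FI}$. If it fails, sharing has no value even among stationary policies.

### 5.3. The Cost of One Reset

In the i.i.d. model we can identify the constant. Every linear policy can be written as
$$X_t=(1-\alpha_t)\epsilon_t+U_t,\qquad O_t=\alpha_t\epsilon_t+X_{t-1}-U_t,\qquad U_t\in\mathcal H_{t-1}.\tag{5}$$
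Then $f_t=|\alpha_t|$ and $e_t=e(\alpha_t,\|U_t\|)$, where
$$e(\alpha,u)=\kappa\sqrt{1+(1-\alpha)^2+u^2}+|\alpha|-\mathcal C^{\rm FI}.$$
As shown in the appendix, the component of the balance along an undetected direction evolves by the map
$$\Gamma(x;\alpha,u)=\frac{(1-\alpha)x-u}{\sqrt{(x-u)^2+\alpha^2}},\qquad\alpha\ne0 .$$

**Definition 1 (Reset Cost).** A *reset* is a sequence $(\alpha_i,u_i)_{i=0}^k$, with $k\ge0$, $u_0=0$ and all $\alpha_i\ne0$, for which the recursion $x_0=1-\alpha_0$, $x_i=\Gamma(x_{i-1};\alpha_i,u_i)$ ends at $x_k=0$. The *reset cost* $c_\kappa$ is the infimum of $\sum_{i=0}^ke(\alpha_i,u_i)$ over all resets.

This is a deterministic shortest-path problem with a single real state.

**Theorem 4.** *In the i.i.d. model with $\kappa<\sqrt5$, we have $c_\kappa>0$. As $n\to\infty$ and $\delta\to0$ at any relative speed,*
$$\mathcal C^{\rm lin}_{n,\delta}-\mathcal C^{\rm FI}=\frac{c_\kappa+o(1)}{\min\{n,\tau\}},\qquad
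\tau=\begin{cases}\Lambda/\log\Lambda,&\kappa<\sqrt2,\\ 2\Lambda/\log\Lambda,&\kappa=\sqrt2,\\ \Lambda/\log(b/a),&\sqrt2<\kappa<\sqrt5.\end{cases}$$
*For $\kappa\le1/2$, $c_\kappa=(\sqrt3-\sqrt2)\kappa$.*

To leading order, memory and noise act only through the horizon $\min\{n,\tau\}$. An asymptotically optimal policy performs one nearly cheapest reset per horizon and otherwise stays close to the full-information rule. Memory beyond $\tau$ periods has no first-order value.

### 5.4. Nonlinear Policies

The logarithmic dependence on noise comes from linearity. A nonlinear retailer can round its orders and use the rounding slack to transmit check digits.

**Theorem 5.** *In the i.i.d. model, fix $\kappa<\sqrt5$ and a finite $n\ge1$. Under criterion (2), there are constants $c,C>0$ such that, for all small $\delta>0$,*
$$c\,\delta^\theta\le\mathcal C^{\rm all}_{n,\delta}-\mathcal C^{\rm FI}\le C\,\delta^\theta\log^2(1/\delta),\qquad
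\theta=\begin{cases}2/3,&\kappa<\sqrt2,\\ 1,&\kappa=\sqrt2,\\ 2n/(n+1),&\sqrt2<\kappa<\sqrt5.\end{cases}$$

## 6. Discussion

In the Gaussian two-tier model, the gap $\mathcal C^*-\mathcal C^{\rm FI}$ measures the value of sharing to firms committed to time-invariant linear rules. Firms that agree on a calendar can close it through orders alone, provided the supplier's records are long and accurate enough. That proviso matters. For linear rules, halving the remaining loss requires roughly squaring the noise level, so explicit sharing can remain worthwhile at practical levels of precision.

Several questions remain open. We have a closed form for $c_\kappa$ only when $\kappa\le1/2$, and we have not identified the leading constant for ARMA demand. The bounds in Theorem 5 differ by a squared logarithm, and they concern criterion (2) rather than the newsvendor cost of non-Gaussian inventories. We have also assumed that the supplier knows the policy exactly.

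## Appendix A. Proofs

Constants $c,C>0$ may change from line to line and do not depend on $t$, $T$ or $\delta$. Except in Theorem 5, they do not depend on $n$. The excess cost $\mathcal C_{n,\delta}(X)-\mathcal C^{\rm FI}$ is the upper long-run average of $g_t$, and $e_t\le g_t\le e_t+h_t$. Also, $h_t$ is the distance from $\mathbb E[W_t\mid\mathcal F_{t-L}]$ to $L^2(\mathcal G_t)$.

**Proof of Lemma 1.** Since $f_t\ge(G-\|X_t\|)^+$,
$$e_t+\mathcal C^{\rm FI}\ge\min_{y\ge0}\big\{\kappa\sqrt{R^2+y^2}+(G-y)^+\big\}.$$
The minimum occurs at $y=bG$ and equals $\mathcal C^{\rm FI}$. The choice $X_t=bA_t$ attains it.

As a function of $X_t$, $e_t$ is convex and $(1+\kappa)$-Lipschitz. It is strongly convex on bounded sets because $R>0$. This gives the lower bound for $\|\Delta_t\|\le1$. Convexity along rays gives it for $\|\Delta_t\|>1$. $\square$

**Proof of Theorem 1.** Fix $\eta>0$ and let $P^{\rm FI}_t\in\mathcal H_t$ be the inventory position under $X^{\rm FI}$. Since demands span $\mathcal H_t$, there are $q_0,\dots,q_{K-1}$, with $q_0\ne-1$, such that
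$$\Big\|P_t^{\rm FI}-\sum_{j<K}q_jD_{t-j}\Big\|\le\eta .$$
For $T>K$, define a $T$-periodic policy by
$$P_t=\sum_{j<\min\{t,K\}}q_jD_{t-j},\qquad 0\le t<T.$$
In particular $P_0=P_T=0$. For $1\le t\le T$, the order $O_t=D_t+P_t-P_{t-1}$ is a combination of $D_1,\dots,D_t$. The coefficient of $D_t$ is $1+q_0$ or $1$, so this triangular system is invertible. This proves (i).

By Lemma 1, $e_t\le(1+\kappa)\eta$ for $K\le t<T$. In the other $K$ periods, $e_t$ is bounded independently of $T$. Taking $\eta$ small and then $T$ large makes the average of $e_t$ at most $\varepsilon/2$.

By (i), the orders up to time $t-L$ span $\mathcal H_{t-L}$. So $\mathbb E[W_t\mid\mathcal F_{t-L}]$ is within $\varepsilon/4$ of a finite combination of these orders. Applying that combination to the records $Y_s$ gives $h_t\le\varepsilon/2$ for large $n$ and small $\delta$. By periodicity only $T$ values of $t$ need to be considered, which proves (ii). $\square$

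### Undetected directions

**Lemma 2.** *Consider a linear policy and a nonzero $v\in\mathcal H_{t-L}$. Let $\Sigma=\sum_s\langle O_s,v\rangle^2$, summed over the window defining $\mathcal G_t$. If $\Sigma=0$, then $h_t\ge|\langle W_t,v\rangle|/\|v\|$. If $\Sigma\le\delta^2$, then $h_t\ge|\langle W_t,v\rangle|/\sqrt{\|v\|^2+1}$.*

*Proof.* Put $Z=v-\delta^{-1}\sum_s\langle O_s,v\rangle\xi_s$, or $Z=v$ if $\Sigma=0$. Then $Z$ is orthogonal to every record in the window. By joint normality it is independent of $\mathcal G_t$. Hence
$$\big\langle\mathbb E[W_t\mid\mathcal F_{t-L}]-\mathbb E[W_t\mid\mathcal G_t],\,Z\big\rangle=\langle W_t,v\rangle .$$
Apply the Cauchy–Schwarz inequality. $\square$

In the i.i.d. model we build such a direction recursively. Fix a linear policy (5) and a starting time $t_0$, and let $v_{t_0}=\epsilon_{t_0}$. Write
$$x_s=\langle X_s,v_s\rangle,\qquad u_s=\langle U_s,v_{s-1}\rangle,\qquad \omega_s=\sqrt{(x_{s-1}-u_s)^2+\alpha_s^2}.$$
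For $s>t_0$, set $v_s=\epsilon_s$ if $\alpha_s=0$, and otherwise
$$v_s=\frac{(x_{s-1}-u_s)\epsilon_s-\alpha_sv_{s-1}}{\omega_s}.\tag{6}$$
By (5) and induction, $v_s$ is a unit vector in the span of $\epsilon_{t_0},\dots,\epsilon_s$. It is orthogonal to $O_i$ for every $i\le s$ other than $i=t_0$. Moreover,
$$x_{t_0}=1-\alpha_{t_0},\qquad x_s=\begin{cases}\Gamma(x_{s-1};\alpha_s,u_s),&\alpha_s\ne0,\\ 1,&\alpha_s=0,\end{cases}\qquad\langle O_{s+1},v_s\rangle=x_s-u_{s+1}.\tag{7}$$

**Lemma 3.** *Let $\chi(x)=\min\{x^2,1\}$. For $s>t_0$,*
$$\chi(x_{s-1})\le\chi(x_s)+\chi(u_s)+4|\alpha_s| .$$

*Proof.* Write $x,x',u,\alpha$ for $x_{s-1},x_s,u_s,\alpha_s$. The cases $\alpha=0$ and $x=0$ are trivial. By symmetry assume $x>0$, and let $y=\min\{x,1\}$. We may also assume $|u|<y$ and $|x'|<y$, since otherwise the claim is immediate.

Put $w=x-u>0$. From $x'=(w-\alpha x)/\sqrt{w^2+\alpha^2}$ we get
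$$x^2-x'^2=\frac{2\alpha xw-w^2(1-x^2)}{w^2+\alpha^2},\qquad 1-x'^2=\frac{2\alpha xw-\alpha^2(x^2-1)}{w^2+\alpha^2}.$$
Use the first identity if $x\le1$ and the second if $x>1$. Either way, $y^2-x'^2\le2|\alpha|x/w$. Also $0\le1-u^2/y^2\le1-u^2/x^2\le2w/x$. Therefore
$$y^2-x'^2-u^2\le(y^2-x'^2)(1-u^2/y^2)\le4|\alpha| .\qquad\square$$

**Proof of Theorem 2.** The upper bound is (4). For the lower bound, fix a linear policy and a time $t$, and start (6) at $t_0=t-n-1$.

The vector $v_{t-1}$ is orthogonal to every order in the window. By Lemma 2 and (7), $\sigma_t\ge|x_{t-1}-u_t|$. Since $\chi$ is 2-Lipschitz, $\chi(x_{t-1})\le\chi(u_t)+2\sigma_t$. At the other end, $\chi(x_{t_0})\ge1-2|\alpha_{t_0}|$. Summing Lemma 3 and using $|\alpha_s|\le\sigma_s$ and $|u_s|\le\|U_s\|$ gives
$$1\le\sum_{s=t-n}^{t}\chi(\|U_s\|)+2\sigma_{t-n-1}+4\sum_{s=t-n}^{t-1}\sigma_s+2\sigma_t .$$
Averaging over $t$ yields
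$$\liminf_{N\to\infty}\frac1N\sum_{t=1}^N\big(\chi(\|U_t\|)+4\sigma_t\big)\ge\frac1{n+1}.\tag{8}$$

By convexity in $\alpha$ and then concavity in $u^2$,
$$\sqrt{1+(1-\alpha)^2+u^2}\ge\sqrt{2+u^2}-\frac{|\alpha|}{\sqrt2}\ge\sqrt2+(\sqrt3-\sqrt2)\chi(u)-\frac{|\alpha|}{\sqrt2}.$$
Hence
$$g_t\ge\kappa(\sqrt3-\sqrt2)\chi(\|U_t\|)+(1-\kappa/\sqrt2)\sigma_t .$$
Since $1/\sqrt2+4(\sqrt3-\sqrt2)<2$, for $\kappa\le1/2$ the right side is at least $\kappa(\sqrt3-\sqrt2)\big(\chi(\|U_t\|)+4\sigma_t\big)$. Now apply (8). $\square$

**Proof of Theorem 3.** Write the full-information order as $O^{\rm FI}_t=\sum_j\psi_j\epsilon_{t-j}$. Its transfer function $\psi$ is rational with no poles in the closed disk. It satisfies $\psi(1)=\varphi(1)\ne0$ and $\psi_0=a\Phi_\ell$.

*Upper bound.* Let $T\le n$. Take $\tilde X_t=X_t^{\rm FI}$ if $a>0$, and $\tilde X_t=X^{\rm FI}_t-\epsilon_t/T$ if $a=0$. The order filter $\tilde\psi$ of $\tilde X$ has $\tilde\psi_0=a\Phi_\ell$ or $\tilde\psi_0=1/T$, respectively. Its tails $\beta_j=\sum_{i>j}\tilde\psi_i$ decay geometrically, uniformly in $T$. Define a $T$-periodic policy by
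$$X_t=\tilde X_t-\sum_{s\le0}\beta_{t-s}\epsilon_s,\qquad0\le t<T .$$
Then $\sum_{t=0}^{T-1}\|\Delta_t\|\le C$. By (1), $O_t=\sum_{s=1}^t\tilde\psi_{t-s}\epsilon_s$ for $1\le t<T$.

For $L\le t<T$, forward substitution expresses $\mathbb E[W_t\mid\mathcal F_{t-L}]$ through $O_1,\dots,O_{t-L}$, with a coefficient vector of norm at most $(C/|\tilde\psi_0|)^T$. In the other $L$ periods, $h_t\le\|W_t\|\le C$. The excess cost is thus at most
$$C/T+\delta\,(C/|\tilde\psi_0|)^T.$$
Take $T=\min\{n,\lfloor c\tau\rfloor\}$ with $c$ small. The second term is then at most $\sqrt\delta\le C/T$.

*Lower bound, Step 1: an undetected direction for $X^{\rm FI}$.* Fix $t$, and identify $w=\sum_{j\ge0}w_j\epsilon_{t-L-j}$ with the sequence $(w_j)$. Let $\mathsf S$ be the left shift, $(\mathsf Sw)_i=w_{i+1}$. Then $(\psi(\mathsf S)w)_i=\langle O^{\rm FI}_{t-L-i},w\rangle$.

For $0<r<1$, let $\ell^2_r$ be the space with norm $\|w\|_r^2=\sum_jr^{-2j}w_j^2$. On it, $\mathsf S$ has norm $r$. We claim there are $r$ and $v\in\ell_r^2$, independent of $t$, such that $\psi$ has no zero on $|z|=r$ and
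$$\psi(\mathsf S)v=0,\qquad\langle W^{\rm FI}_t,v\rangle\ne0 .$$

If $a>0$, let $v$ be the difference between the forecasts of $W_t^{\rm FI}$ from all shocks and from all exact orders up to time $t-L$. By assumption $v\ne0$. It is orthogonal to those orders, and $\langle W_t^{\rm FI},v\rangle=\|v\|^2$. The function $\sum_j v_jz^j$ is orthogonal to $\psi\mathbb H^2$. By Beurling's theorem, the closure of $\psi\mathbb H^2$ is $B\mathbb H^2$, where $B$ is the finite Blaschke product with the zeros $\zeta$ of $\psi$ in the open disk. So $(v_j)$ is a finite combination of sequences $j^m\zeta^j$. Choose $r<1$ larger than every $|\zeta|$.

If $a=0$, write $\psi=z^k\phi$ with $\phi(0)\ne0$. The coefficients of $\Pi_tW^{\rm FI}_t=aA_t=0$ are the sums $\psi_0+\dots+\psi_j$ for $j<L$, so $k\ge L$. Take $v=\epsilon_{t-k}$. It is orthogonal to the orders before time $t$, and $\langle W_t^{\rm FI},v\rangle=\psi_k\neq0$. Choose $r$ so small that $\phi$ has no zero in $|z|\le r$.

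In both cases, under the substitution $w_j=r^j\hat w_j$, the operator $\psi(\mathsf S)$ becomes the adjoint of multiplication by $\psi(rz)$ on $\mathbb H^2$. That multiplication is bounded below. Hence $\psi(\mathsf S)$ has a bounded right inverse $\mathsf J$ on $\ell^2_r$.

*Step 2: the direction survives a cheap change of policy.* Let $T=\min\{n,\lceil K\tau\rceil\}$ with $K$ large. Consider a linear policy with $\sum_{s=t-L-T}^te_s\le\varepsilon$, where $\varepsilon$ is a small constant. By Lemma 1, $\sum_s\|\Delta_s\|^2\le C\varepsilon$ over the same periods. For $i<T$ put
$$\eta_i=\|O_{t-L-i}-O^{\rm FI}_{t-L-i}\|,\qquad(\mathsf Ew)_i=\langle O_{t-L-i}-O^{\rm FI}_{t-L-i},w\rangle,$$
and set both to zero for $i\ge T$. By (1), $\sum_i\eta_i^2\le C\varepsilon$. By causality, $(\mathsf Ew)_i$ involves only $w_j$ with $j\ge i$, so
$$r^{-2i}(\mathsf Ew)_i^2\le\eta_i^2\sum_{j\ge i}r^{-2j}w_j^2.\tag{9}$$
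Thus $\|\mathsf E\|\le C\sqrt\varepsilon$ on $\ell_r^2$.

Put $v'=(\mathsf I+\mathsf J\mathsf E)^{-1}v$. Then $\|v'-v\|_r\le C\sqrt\varepsilon$, and
$$(\psi(\mathsf S)+\mathsf E)v'=\psi(\mathsf S)(\mathsf I+\mathsf J\mathsf E)v'=0.$$
So $v'$ is orthogonal to the last $T$ orders in the window. Since $W_t=W_t^{\rm FI}+\Delta_{t-L}-\Delta_t$, we have $|\langle W_t,v'\rangle|\ge c$ for small $\varepsilon$. If $T=n$, Lemma 2 gives $h_t\ge c$.

*Step 3: noise hides the older orders.* Suppose $T<n$. Let $V_j=\sum_{i\ge j}r^{-2i}(v_i')^2$. Let $w$ be $v'$ with its coordinates $j\ge T$ set to zero, so that $\|v'-w\|^2\le r^{2T}V_T$. By causality, $w$ is orthogonal to all orders older than the last $T$. Therefore
$$\sum_{s\le t-L}\langle O_s,w\rangle^2\le CTr^{2T}V_T.\tag{10}$$
If $a>0$, then $V_T\le C$ and $T\ge K\Lambda$, so (10) is at most $\delta^2$ for $K$ large.

If $a=0$, then $\mathsf S^kv'=-\phi(\mathsf S)^{-1}\mathsf Ev'$, where $\phi(\mathsf S)^{-1}$ is bounded and commutes with $\mathsf S$. Applying $\mathsf S^j$ and (9) gives
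$$V_{j+k}\le C_0\sum_{i\ge j}\eta_i^2V_i.$$
For small $\varepsilon$ we have $C_0\sum_i\eta_i^2\le1/2$. As $V_i$ is nonincreasing, the terms with $i\ge j+k$ can be absorbed on the left:
$$V_{j+k}\le2C_0(\eta_j^2+\dots+\eta_{j+k-1}^2)\,V_j .$$
Multiply these bounds over $m=\lfloor T/k\rfloor$ consecutive blocks. The factors sum to at most 1, so the arithmetic–geometric mean inequality gives $V_T\le m^{-m}V_0$. Since $T\ge K\Lambda/\log\Lambda$, (10) is again at most $\delta^2$ for $K$ large.

In either case $\|v'-w\|\to0$ as $\delta\to0$, so Lemma 2 applied to $w$ gives $h_t\ge c$.

*Step 4: averaging.* Under the assumption of Step 2, $f_t\le C$, so $h_t\ge c$ implies $g_t\ge c$. Whether or not that assumption holds, we therefore have $\sum_{s=t-L-T}^tg_s\ge c$. Averaging over $t$ bounds the excess cost below by $c/(T+L+1)$. $\square$

**Proof of Theorem 4.** Put $H=\min\{n,\tau\}$ and fix a small $\eta>0$. Constants may depend on $\eta$ unless stated otherwise. When $a=0$, let $p=1$ if $\kappa<\sqrt2$ and $p=2$ if $\kappa=\sqrt2$. Then $\tau=p\Lambda/\log\Lambda$. Expanding $e$ at the origin gives, with constants depending only on $\kappa$,
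$$e(\alpha,u)\ge c|\alpha|^p\quad(|\alpha|\le1),\qquad e(\alpha,0)\le C\alpha^p\quad(0\le\alpha\le1).\tag{11}$$

*Upper bound.* Choose a reset $(\alpha_i,u_i)_{i=0}^k$ of cost at most $c_\kappa+\eta$. Let $T=\lfloor(1-\eta)H\rfloor$. Put $\bar\alpha=a$ if $a>0$, and $\bar\alpha=(\eta/T)^{1/p}$ otherwise. Define a $T$-periodic policy (5) as follows:

- For $0\le i\le k$, use the given $\alpha_i$, with $U_0=0$ and $U_i=u_iv_{i-1}$, where (6) starts at $t_0=0$.
- For $k<t<T$, use $\alpha_t=\bar\alpha$ and $U_t=0$.

The orders $O_1,\dots,O_k$ lie in the span of $\epsilon_0,\dots,\epsilon_k$. They are linearly independent because $\alpha_i\ne0$, and they are orthogonal to $v_k$. So they span the orthogonal complement of $v_k$ in that space. Since $x_k=0$, $X_k$ is a combination of them.

From then on, $\epsilon_s=(O_s-X_{s-1}+U_s)/\alpha_s$ recovers the shocks one at a time through the end of the next reset. Between resets the recursion is $X_s=\lambda(O_s-X_{s-1})$, with $\lambda=(1-\bar\alpha)/\bar\alpha>1$. Thus for $k<t\le T+k$, the full-information forecast $X_{t-1}-U_t$ is a combination of $O_1,\dots,O_{t-1}$ with coefficients at most $C\lambda^T$. For large $H$ we have $T+k\le n$, so the excess cost is at most
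$$\frac{c_\kappa+\eta}T+e(\bar\alpha,0)+C\sqrt T\,\delta\lambda^T .$$
The middle term is zero if $a>0$. If $a=0$, by (11) it is at most $C\eta/T$, with $C$ independent of $\eta$. When $\delta>0$, the definition of $\tau$ gives $T\log\lambda\le(1-\eta+o(1))\Lambda$, so the last term is $o(1/T)$. Letting $\eta\downarrow0$ proves the upper bound.

Theorem 3 applies here: since $b>a$, the rule $a\epsilon_t+b\epsilon_{t-1}$ has forecast error $b$ without sharing and $a$ with it. Its lower bound, together with the upper bound just proved, shows that $c_\kappa>0$.

*Lower bound.* Let $T=\min\{n,\lceil(1+\eta)\tau\rceil\}$. Fix a linear policy and a time $t$, and start (6) at $t_0=t-T-1$. We first show that
$$\sum_{i=t_0}^se_i+\frac\kappa2x_s^2\ge c_\kappa\qquad\text{for all }s\ge t_0.\tag{12}$$
If some $\alpha_i$ with $t_0\le i\le s$ vanishes, discard the periods before the last such $i$. There $x_i=1=1-\alpha_i$, so what remains follows the recursion of Definition 1, except that its first $\alpha$ may be zero. By continuity we may perturb that value.

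Now append the step $(\alpha,(1-\alpha)x_s)$, which brings the state to zero, and let $\alpha\to a$ through nonzero values. The cost of this step tends to $e(a,bx_s)\le\kappa x_s^2/2$. Since $e(\alpha,u)$ increases with $|u|$ and $|u_i|\le\|U_i\|$, (12) follows.

Call $t$ *cheap* if $\sum_{s=t_0}^{t-1}e_s\le c_\kappa-\eta$. For cheap $t$ and $t_0\le s<t$, (12) and Lemma 1 give
$$\underline x:=\sqrt{2\eta/\kappa}\le|x_s|\le C,\qquad|\alpha_s|\le C .$$
We claim that if $t$ is cheap, $T<n$ and $H$ is large, then
$$|\langle O_{t_0},v_{t-1}\rangle|\le\delta.\tag{13}$$
The left side vanishes if some $\alpha_s$ does. Otherwise, by (6), it equals $|\alpha_{t_0}|\prod_{s=t_0+1}^{t-1}|\alpha_s|/\omega_s$, and each factor of the product is at most 1.

Fix a small $\nu>0$. Call $s$ *quiet* if $|\alpha_s-a|\le\nu$ and $|u_s|\le\nu\underline x$. By Lemma 1, at most $K=K(\eta,\nu)$ periods are not quiet. In a quiet period,
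$$\omega_s|x_s|=|(1-\alpha_s)x_{s-1}-u_s|\ge(b-2\nu)|x_{s-1}| .$$
The ratios $|x_s|/|x_{s-1}|$ telescope along each of the at most $K+1$ runs of quiet periods. Therefore
$$|\langle O_{t_0},v_{t-1}\rangle|\le C\prod_{s\text{ quiet}}\frac{|\alpha_s|}{b-2\nu}.$$

If $a>0$, choose $\nu$ so that $(1+\eta)\log\frac{b-2\nu}{a+\nu}>\log\frac ba$. The product is at most $\big(\frac{a+\nu}{b-2\nu}\big)^{T-K}=o(\delta)$.

If $a=0$, then (11) bounds the sum of $|\alpha_s|^p$ over the $T'\ge T-K$ quiet periods by a constant. By the arithmetic–geometric mean inequality, the product is at most $(C/T')^{T'/p}=\delta^{1+\eta+o(1)}$. This proves (13).

If $T=n$, then $O_{t_0}$ is outside the window. So for every cheap $t$, Lemma 2 and (7) give $h_t\ge(\underline x-\|U_t\|)/\sqrt2$. If $e_t$ is small enough, Lemma 1 gives $\|U_t\|\le\underline x/2$ and $f_t\le1$. Hence $g_t\ge c_1$ for some $c_1=c_1(\eta)>0$. For every $t$, cheap or not,
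$$\sum_{s=t-T-1}^{t-1}g_s+\frac{c_\kappa}{c_1}\,g_t\ge c_\kappa-\eta .$$
Averaging shows that the excess cost is at least $(c_\kappa-\eta)/(T+1+c_\kappa/c_1)$. Let $H\to\infty$ and then $\eta\downarrow0$.

The value of $c_\kappa$ for $\kappa\le1/2$ follows by comparison with Theorem 2. $\square$

**Proof of Theorem 5.** Define $p$ as in (11), so that $\theta=2p/(p+2)$ when $a=0$. Every policy satisfies
$$O_s=a\epsilon_s+b\epsilon_{s-1}+\Delta_{s-1}-\Delta_s.\tag{14}$$

*Lower bound.* Consider a finite string of records. Suppose that from it one can estimate distinct shocks $\epsilon_i$ with $L^2$ errors $d_i$. Suppose also that each $O_s$ can be predicted from the earlier records in the string with $L^2$ error $r_s$. Then
$$\sum_i\log\frac1{d_i}\le I(\text{shocks};\text{records})\le\sum_s\frac12\log\Big(1+\frac{r_s^2}{\delta^2}\Big)\le\sum_s\log\Big(1+\frac{r_s}\delta\Big).\tag{15}$$
The two bounds on the mutual information $I$ follow from the chain rule and the fact that the normal law maximizes entropy at a given variance (Cover and Thomas 2006, Chapters 9–10).

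Let $g$ be any number larger than the policy's excess cost. We may assume that $g$ is small.

Suppose $a>0$. Some block $t-n-1,\dots,t$ has $\sum_s g_s\le(n+2)g$. On it, $\|\Delta_s\|\le C\sqrt g$ and $h_t^2=(\sigma_t-f_t)(\sigma_t+f_t)\le Cg$. By (14), $\mathbb E[O_t\mid\mathcal G_t]/b$ estimates $\epsilon_{t-1}$ with error at most $C\sqrt g$. Solving (14) backward then estimates all $n+1$ shocks $\epsilon_{t-n-1},\dots,\epsilon_{t-1}$ from the $n$ records, each with error at most $C(\sqrt g+\delta)$. With $r_s=\|O_s\|\le C$, (15) gives
$$(\sqrt g+\delta)^{n+1}\ge c\,\delta^n.$$
Hence $g\ge c\,\delta^{2n/(n+1)}$.

Suppose $a=0$. Now $Y_s$ estimates $\epsilon_{s-1}$ with error at most $\|\Delta_{s-1}\|+\|\Delta_s\|+\delta$. By Lemma 1, the average of $\|\Delta_s\|$ is eventually at most $C\sqrt g$.

We have $\sigma_s\le f_s+g_s$ and $f_s\le\|\Delta_s\|$. Also $e_s\ge(1-\kappa/\sqrt2)f_s$, because $\sqrt{1+\|X_s\|^2}\ge(1+\|X_s\|)/\sqrt2$ and $\|X_s\|\ge1-f_s$. So the average of $\sigma_s$ is eventually at most $Cg^{1/p}$.

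Apply (15) to $Y_1,\dots,Y_N$, with $r_s=\sigma_s$ for $s>n$. Use Jensen's inequality on both sides and let $N\to\infty$. This gives
$$\delta\le(C\sqrt g+\delta)(Cg^{1/p}+\delta),$$
and hence $g\ge c\,\delta^{2p/(p+2)}$.

*Upper bound: quantization.* Fix a mesh $\rho>0$ and a weight $\alpha\in(0,1)$, and put $\beta=1-\alpha$. Set $X_t=Q_t=0$ for $t\le0$. For $t\ge1$, let $Q_t$ be a point of $\rho\mathbb Z$ nearest to $\epsilon_t+X_{t-1}-\beta Q_{t-1}$. We will choose $O_t$ as a function of $(t,Q_{t-1},Q_t)$ with
$$|O_t-\alpha Q_t-\beta Q_{t-1}|\le\rho .$$
Since $X_t=X_{t-1}+\epsilon_t-O_t$, it follows that
$$|X_t-\beta Q_t|\le\tfrac32\rho,\qquad|Q_t-\epsilon_t|\le2\rho,\qquad|X_t-\beta\epsilon_t|\le4\rho.\tag{16}$$
Centering $X_t$ shifts the orders by known constants and does not increase $\|X_t\|$, so we may ignore it.

Call the rule *separating* if any two distinct strings $(Q_{t-n-1},\dots,Q_{t-1})$ with entries in $[-\Lambda,\Lambda]$ produce orders that differ by at least $\delta\Lambda$ somewhere in the window. The supplier then picks, among these strings, the one whose orders are closest to the records in the maximum norm. It is correct unless some $|Q_s|>\Lambda$ or some $|\xi_s|\ge\Lambda/2$, an event of probability at most $Ce^{-\Lambda^2/8}$. By the Cauchy–Schwarz inequality, it estimates $Q_{t-1}$ with $L^2$ error at most $\delta$ when $\delta$ is small and $t>n$.

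*The case $a=0$.* Take $\alpha=\delta^{1-\theta/2}$, $\rho=4\Lambda\delta^{\theta/2}$ and $O_t=\alpha Q_t+\beta Q_{t-1}$. Distinct pairs $(Q_{s-1},Q_s)$ in range give orders that differ by at least $\min\{\alpha\rho,\beta\rho-2\alpha\Lambda\}\ge\delta\Lambda$. So the rule is separating. By (16) and the identity $\Pi_tX_t=\epsilon_t-\alpha\Pi_tQ_t$,
$$\sigma_t\le\alpha(1+2\rho)+\delta,\qquad\|\Pi_tX_t\|\le\beta+2\alpha\rho,\qquad\|X_t-\Pi_tX_t\|\le4\rho .$$
As $\alpha\le\rho$ and $\delta\le\rho^2$, (11) gives $g_t\le e(\alpha,0)+C\rho^2\le C\Lambda^2\delta^\theta$.

*The case $a>0$.* Take $\alpha=a$ and $\lambda=b/a>1$. Put
$$K=\lceil\delta^{-1/(n+1)}\rceil,\qquad B=\lceil(\lambda+1)^nK\rceil+2,\qquad\rho=B\delta\Lambda/a .$$
Then $\rho\le C\Lambda\delta^{n/(n+1)}$ and $2\Lambda/\rho\le K^n$. Write $Q_t=\rho q_t$, and define a check digit and an order by
$$m_t=\big\lfloor q_t/K^{\,t\bmod n}\big\rfloor\bmod B,\qquad O_t=a\rho\big(q_t+\lfloor\lambda q_{t-1}\rfloor+m_t/B\big).$$
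The order lies in $\delta\Lambda\,\mathbb Z$ and determines both $m_t$ and $q_t+\lfloor\lambda q_{t-1}\rfloor$.

Suppose two strings $q,q'$ in range give the same $n$ orders, and put $d_s=|q_s-q_s'|$. Then $d_s=|\lfloor\lambda q_{s-1}\rfloor-\lfloor\lambda q'_{s-1}\rfloor|$, so
$$d_{s-1}\le d_s\le(\lambda+1)d_{s-1}.$$
If the strings differ, then $K^j\le d_{t-n-1}\le K^{j+1}$ for some $0\le j<n$. At the time $s$ in the window with $s\bmod n=j$,
$$1\le\big|\lfloor q_s/K^j\rfloor-\lfloor q_s'/K^j\rfloor\big|\le(\lambda+1)^nK+1<B .$$
The check digits then differ, a contradiction. So the rule is separating, and (14) and (16) give $h_t\le C\rho$.

Since $a>0$, $e_t$ is a smooth function of $X_t$ near its minimizer, so $e_t\le C\rho^2$ by (16). Also $f_t\ge a/2$ for small $\delta$. Thus
$$g_t\le e_t+\frac{h_t^2}{2f_t}\le C\rho^2\le C\Lambda^2\delta^{2n/(n+1)}.\qquad\square$$
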